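# Strong convergence of alternating and cyclic CQ algorithms for the split equality problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shi, Chen and Wu proved that a damped simultaneous CQ iteration converges strongly to the minimum-norm solution of a consistent split equality problem. We extend their theorem to iterations that update $m$ blocks of variables one after another, each with its own step size $\gamma_j<2/\|A_j\|^2$. For $m\le2$, which covers their algorithm and a damped form of Moudafi's alternating algorithm, the damping weights need only satisfy $\alpha_n\to0$ and $\sum\alpha_n=\infty$. For $m\ge3$ a threshold appears. We give an explicit constant $\Theta$ such that the weights $c/(n+n_0)$ always yield strong convergence if $c>\Theta$. If $c<\Theta/2$ and $n_0$ is large, the iterates can tend to infinity in infinite dimensions. The constant $\Theta$ is asymptotically optimal as $m\to\infty$.

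**Keywords:** split equality problem; alternating CQ algorithm; cyclic block method; minimum-norm solution; strong convergence

## 1 Introduction and preliminaries

Let $H_1,H_2,K$ be real Hilbert spaces, let $C\subseteq H_1$ and $Q\subseteq H_2$ be nonempty, closed and convex, and let $A:H_1\to K$ and $B:H_2\to K$ be bounded and linear. The *split equality problem* (SEP) asks for
$$x\in C,\quad y\in Q\quad\text{with}\quad Ax=By.$$
The case $B=I$ is the split feasibility problem of Censor and Elfving [1]. Moudafi [2], building on the alternating proximal method of [3], proposed the following iteration.

**Alternating CQ algorithm (ACQA):**
$$x_{n+1}=P_C\big(x_n-\gamma A^*(Ax_n-By_n)\big),\qquad y_{n+1}=P_Q\big(y_n+\gamma B^*(Ax_{n+1}-By_n)\big).$$

For consistent problems he proved weak convergence when $0<\gamma<\min\{\|A\|^{-2},\|B\|^{-2}\}$. To obtain strong convergence, Shi, Chen and Wu [4] put $S=C\times Q$ and $G=[A,-B]$ and studied
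$$w_{n+1}=P_S\big[(1-\alpha_n)(I-\gamma G^*G)w_n\big],\qquad 0<\gamma<2/\|G\|^2. \tag{1.1}$$
Their main result [4, Theorem 3.2] gives strong convergence to the minimum-norm solution if the weights $\alpha_n\in(0,1)$ satisfy

- (i) $\alpha_n\to0$;
- (ii) $\sum\alpha_n=\infty$;
- (iii) $\sum|\alpha_{n+1}-\alpha_n|<\infty$ or $|\alpha_{n+1}-\alpha_n|/\alpha_n\to0$.

Unlike ACQA, iteration (1.1) updates $x$ and $y$ simultaneously, and such methods are well understood. Condition (iii) can be dropped by the results of [5, 6] on averaged mappings. Quantitative versions [7] and accelerated methods with minimum-norm selection [8] are also available. For SEP, step rules that avoid operator norms appear in [9] and, for alternating schemes, in [10].

Successive updates are harder to analyse, since a sweep through the variables need not be nonexpansive. We study them for the problem with $m$ blocks:
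$$\text{find } x_j\in C_j\ (1\le j\le m)\quad\text{with}\quad A_1x_1+\dots+A_mx_m=0. \tag{1.2}$$
Here $C_j\subseteq H_j$ is nonempty, closed and convex, and $A_j:H_j\to K$ is bounded and linear. SEP can be written in this form with $m=1$ (the data being $S$ and $G$), with $m=2$, or with more blocks if $C$ or $Q$ is a product.

Each block has its own step $\gamma_j>0$, and we assume throughout that $\gamma_j\|A_j\|^2\le\rho$ for some $\rho\in(0,2)$. Put $\sigma=1-\rho/2$ and
$$\kappa=\frac\rho2\cot\frac\pi m,\qquad \Theta=\frac{\kappa^2}{8\sigma}=\frac{\rho^2\cot^2(\pi/m)}{16(2-\rho)}\qquad(m\ge2), \tag{1.3}$$
with $\kappa=\Theta=0$ for $m=1$. Thus $\Theta=0$ exactly when $m\le2$. For consistent problems we prove the following about the damped cyclic iteration.

1. If $m\le2$, conditions (i) and (ii) give strong convergence to the minimum-norm solution. The case $m=1$ contains [4, Theorem 3.2]. The case $m=2$ is an alternating method with independent steps $\gamma_1<2/\|A\|^2$ and $\gamma_2<2/\|B\|^2$. Each bound is at least that of [4] and at least twice that of [2].
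2. If $m\ge3$, the same conclusion holds under (i), (ii) and $\limsup(1/\alpha_{n+1}-1/\alpha_n)<1/\Theta$.
3. For every $m\ge3$ and every $\rho$, conditions (i)–(iii) do not even imply boundedness. The constant $\Theta$ is optimal within a factor $2$, and asymptotically optimal as $m\to\infty$.

To our knowledge these statements are new for $m\ge2$. The closest work on many blocks concerns undamped methods. Beck and Tetruashvili [11] proved an $O(1/n)$ rate for the objective under a bounded level set assumption, and Sun and Ye [12] showed that the cyclic order can cost a factor of order $m^2$ on quadratics. Bolte and Pauwels [13] constructed bounded nonconvergent sequences for exact block minimization. A difference between two and three blocks is also known for ADMM [14].

Section 2 contains the estimates for one sweep, and Section 3 the convergence theorem (Theorem 3.2). Section 4 constructs the divergent orbits (Theorem 4.4). Section 5 treats the critical damping constant and the undamped algorithm.

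We use the fact that $x=P_Cv$ if and only if $x\in C$ and $\langle v-x,z-x\rangle\le0$ for all $z\in C$. We also need two elementary lemmas.

**Lemma 1.1** *Let $a_n\ge0$ with $\sum a_n=\infty$, and let $\theta,\varepsilon>0$. If real numbers $W_n$ satisfy $(1+\theta a_n)W_{n+1}\le W_n+\varepsilon a_n$ for all large $n$, then $\limsup W_n\le\varepsilon/\theta$.*

*Proof* We have $W_{n+1}-\varepsilon/\theta\le(W_n-\varepsilon/\theta)/(1+\theta a_n)$, and $\prod(1+\theta a_n)=\infty$. ∎

The next lemma is a form of the classical discrete Wirtinger inequality; compare [15].

**Lemma 1.2** *Let $J_{jl}=\operatorname{sgn}(l-j)-2(l-j)/m$ for $1\le j,l\le m$. If $m\le2$, then $J=0$. If $m\ge3$, then for all $u_j,d_l\in K$,*
$$\Big|\sum_{j,l}J_{jl}\langle d_l,u_j\rangle\Big|\le\cot\frac\pi m\,\Big(\sum_l\|d_l\|^2\Big)^{1/2}\Big(\sum_j\|u_j\|^2\Big)^{1/2}.$$

*Proof* The diagonal of $J$ is zero, and $J_{jl}=1-2d/m$ whenever $l-j\equiv d\pmod m$ with $1\le d<m$. So $J$ is circulant, and it vanishes for $m\le2$. For $z^m=1$, $z\ne1$, we have
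$$\frac1m\sum_{d=1}^m dz^d=\frac z{z-1}. \tag{1.4}$$
Hence the eigenvalues $\sum_{d=1}^{m-1}(1-2d/m)z^d$ of $J$ are $0$ for $z=1$ and $(1+z)/(1-z)$ otherwise. Their largest modulus is $\cot(\pi/m)$, which is the norm of the normal matrix $J$. Expand the vectors in an orthonormal basis and apply the Cauchy–Schwarz inequality. ∎

## 2 Minimum-norm solution and estimates for one sweep

In this section we describe one damped sweep and compare its result with a solution. For $w=(x_1,\dots,x_m)\in H=\prod H_j$ write
$$Gw=\sum_jA_jx_j,\qquad f(w)=\tfrac12\|Gw\|^2,\qquad S=\prod_jC_j,\qquad\Gamma=S\cap\ker G.$$
We assume $\Gamma\ne\emptyset$ and denote its element of least norm by $\tilde w$. Put $\mu_j=\gamma_j/\min_l\gamma_l\ge1$.

**Definition 2.1** The *sweep with parameter $a\ge0$* maps $w$ to $w^+=(x_1^+,\dots,x_m^+)$, where for $j=1,\dots,m$ in turn
$$r_j=\sum_{l<j}A_lx_l^++\sum_{l\ge j}A_lx_l,\qquad x_j^+=P_{C_j}\Big[\frac{x_j-\gamma_jA_j^*r_j}{1+\mu_ja}\Big]. \tag{2.1}$$

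In the rest of this section, and in the convergence proofs, we replace $x_j,C_j,A_j$ by $\gamma_j^{-1/2}x_j,\ \gamma_j^{-1/2}C_j,\ \gamma_j^{1/2}A_j$ and keep the numbers $\mu_j$. Then all steps in (2.1) equal $1$, and $\|A_j\|^2\le\rho$. The point $\tilde w$ becomes the minimizer over $\Gamma$ of
$$N(w)=\tfrac12\langle Dw,w\rangle,\qquad Dw=(\mu_1x_1,\dots,\mu_mx_m).$$
Therefore the affine function $\ell(w)=\langle D\tilde w,w-\tilde w\rangle$ is nonnegative on $\Gamma$. With $e=w-\tilde w$ we have
$$\langle Dw,e\rangle\ge\|e\|^2+\ell(w),\qquad N(w)-N(\tilde w)=N(e)+\ell(w). \tag{2.2}$$

**Lemma 2.2** *For each $\varepsilon>0$ there is $\Lambda_\varepsilon\ge0$ such that*
$$\ell(w)\ge-\varepsilon\big(1+\|w-\tilde w\|^2\big)-\Lambda_\varepsilon f(w)\qquad\text{for all } w\in S.$$

*Proof* Otherwise there are $v_n\in S$ with $\ell(v_n)+\varepsilon(1+\|v_n-\tilde w\|^2)+nf(v_n)<0$. Since $\ell$ is continuous and affine, $(v_n)$ is bounded and $f(v_n)\to0$. A weak cluster point $v$ then lies in $\Gamma$ and satisfies $\ell(v)\le-\varepsilon$, a contradiction. ∎

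For $w=(x_j)$ and $w'=(x_j')$ define
$$[w,w']=\langle w,w'\rangle-\frac12\sum_j\langle A_jx_j,A_jx_j'\rangle,\qquad Vw=\sum_j\frac jmA_jx_j,$$
and let
$$\mathcal E(w)=\tfrac12[w,w]+\langle Gw,Vw\rangle.$$
Since $[w,w]\ge\sigma\|w\|^2$, Young's inequality gives a constant $M$ with
$$\frac\sigma4\|w\|^2-Mf(w)\le\mathcal E(w)\le M\|w\|^2\qquad(w\in H). \tag{2.3}$$

**Proposition 2.3** *Let $w\in S$ and $z\in\Gamma$. Put $\Delta=w^+-w$, $e=w-z$ and $e^+=w^+-z$. Then*
$$f(w^+)-f(w)+\sigma\|\Delta\|^2\le-a\langle Dw^+,\Delta\rangle\le a\big(N(w)-N(w^+)\big). \tag{2.4}$$
*Moreover, for each $\eta>0$ there is $M_\eta$, independent of $w,z,a$, such that*
$$\mathcal E(e^+)-\mathcal E(e)+(2-\eta)f(w^+)+a\langle Dw^+,e^+\rangle\le\kappa\|\Delta\|\,\|e^+\|+M_\eta\|\Delta\|^2. \tag{2.5}$$

*Proof* The characterization of the projection gives
$$\langle\Delta_j+A_j^*r_j+a\mu_jx_j^+,\;x_j^+-v\rangle\le0\qquad(v\in C_j). \tag{2.6}$$
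Put $d_j=A_j\Delta_j$. Updating block $j$ changes the residual from $r_j$ to $r_j+d_j$, so
$$f(w^+)-f(w)=\sum_j\big(\langle r_j,d_j\rangle+\tfrac12\|d_j\|^2\big).$$
Take $v=x_j$ in (2.6), sum over $j$, and use $\|d_j\|^2\le\rho\|\Delta_j\|^2$. This gives the first inequality in (2.4). The second follows from the convexity of $N$.

Next put $u_j=A_je_j^+$. Then $\sum u_j=Ge^+=Gw^+$ and $r_j=Ge^+-\sum_{l\ge j}d_l$. Taking $v=z_j$ in (2.6) and summing, we get
$$\langle\Delta,e^+\rangle+2f(w^+)+a\langle Dw^+,e^+\rangle\le\sum_j\sum_{l\ge j}\langle d_l,u_j\rangle .$$
We insert the identity
$$\mathbf 1_{\{l\ge j\}}=\tfrac12\mathbf 1_{\{l=j\}}+\tfrac12+\tfrac12J_{jl}+\frac{l-j}m$$
and apply Lemma 1.2. The result is
$$[\Delta,e^+]+\langle G\Delta,Ve^+\rangle+2f(w^+)+a\langle Dw^+,e^+\rangle\le\kappa\|\Delta\|\|e^+\|+\langle\tfrac12G\Delta+V\Delta,Ge^+\rangle .$$
On the left, $[\Delta,e^+]\ge\frac12[e^+,e^+]-\frac12[e,e]$ and
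$$\langle G\Delta,Ve^+\rangle=\langle Ge^+,Ve^+\rangle-\langle Ge,Ve\rangle-\langle Ge^+-G\Delta,V\Delta\rangle .$$
It remains to bound $\langle\frac12G\Delta+2V\Delta,Ge^+\rangle-\langle G\Delta,V\Delta\rangle$. By Young's inequality this is at most $\eta f(w^+)+M_\eta\|\Delta\|^2$. ∎

## 3 A strongly convergent modification of ACQA

In this section we iterate the sweep with vanishing damping.

**Algorithm 3.1** Choose $w_0\in H$ and weights $\alpha_n\in[0,1)$. Put $a_n=\alpha_n/(1-\alpha_n)$, and let $w_{n+1}$ be the result of the sweep (2.1) applied to $w_n$ with parameter $a_n$.

If all steps are equal, the damping factor $(1+\mu_ja_n)^{-1}$ is $1-\alpha_n$. In particular, for $m=1$ the algorithm is (1.1).

**Theorem 3.2** *Let $\Gamma\ne\emptyset$ and $\gamma_j\|A_j\|^2\le\rho<2$ for all $j$. Let $\alpha_n\in(0,1)$ satisfy* (i) *and* (ii)*, and put*
$$L=\limsup_{n\to\infty}\Big(\frac1{\alpha_{n+1}}-\frac1{\alpha_n}\Big)\in[0,\infty].$$

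*(a) If $m\le2$, then $w_n$ converges strongly to the minimum-norm solution $\tilde w$.*

*(b) If $m$ is arbitrary, $L<\infty$ and $\Theta L<1$, then $w_n$ converges strongly to $\tilde w$, and $\|Gw_n\|=o(\sqrt{\alpha_n})$.*

*Proof* We use the scaling of Section 2 and write
$$e_n=w_n-\tilde w,\quad \Delta_n=w_{n+1}-w_n,\quad f_n=f(w_n)=f(e_n),\quad \ell_n=\ell(w_n).$$
Note that $w_n\in S$ for $n\ge1$, that $a_n\to0$, and that $\sum a_n=\infty$.

(a) Here $\kappa=0$. By (2.4) and Young's inequality there is $M'$ with
$$f_{n+1}-f_n+\frac\sigma2\|\Delta_n\|^2\le M'a_n^2\big(1+\|e_{n+1}\|^2\big). \tag{3.1}$$
Take $\eta=1$ in (2.5), fix $\beta\ge\max\{M,2M_1/\sigma\}$, and put $W_n=\mathcal E(e_n)+\beta f_n$. By (2.3), there is $\theta>0$ with
$$\frac\sigma4\|e_n\|^2\le W_n\le\frac1{2\theta}\|e_n\|^2 .$$
Add $\beta$ times (3.1) to (2.5) and use (2.2):
$$W_{n+1}-W_n\le-f_{n+1}-a_n\big(\|e_{n+1}\|^2+\ell_{n+1}\big)+\beta M'a_n^2\big(1+\|e_{n+1}\|^2\big).$$
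Let $0<\varepsilon\le1/4$. For large $n$ we have $a_n\Lambda_\varepsilon\le1$ and $\beta M'a_n\le\varepsilon$. Lemma 2.2 then gives
$$W_{n+1}-W_n\le-\tfrac12a_n\|e_{n+1}\|^2+2\varepsilon a_n\le-\theta a_nW_{n+1}+2\varepsilon a_n .$$
By Lemma 1.1, $\limsup W_n\le2\varepsilon/\theta$. Since $\varepsilon$ is arbitrary, $e_n\to0$.

(b) Choose $\beta>\beta'>2\Theta$ with $\beta L<2$, and choose $0<\eta<2-\beta L$. We add to $\mathcal E$ a multiple of the usual penalized energy (compare [16]) and put
$$W_n=\mathcal E(e_n)+\beta\Big(\frac{f_n}{a_n}+N(w_n)-N(\tilde w)\Big),\qquad \xi_n=\|e_n\|^2+\frac{f_n}{a_n}.$$
Since $\kappa^2/(4\sigma)=2\Theta$,
$$\kappa\|\Delta_n\|\|e_{n+1}\|\le\frac{\beta'\sigma}{a_n}\|\Delta_n\|^2+\frac{2\Theta}{\beta'}a_n\|e_{n+1}\|^2 .$$
For large $n$ we also have $M_\eta\le(\beta-\beta')\sigma/a_n$. Adding $\beta/a_n$ times (2.4) to (2.5) therefore yields
$$W_{n+1}-W_n\le-\Big(2-\eta-\frac\beta{a_{n+1}}+\frac\beta{a_n}\Big)f_{n+1}-a_n\Big(1-\frac{2\Theta}{\beta'}\Big)\|e_{n+1}\|^2-a_n\ell_{n+1}.$$
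Now $1/a_n=1/\alpha_n-1$. Hence the first bracket has positive lower limit, and $a_n/a_{n+1}\le2$ for large $n$. So there is $c_0>0$ such that, for large $n$,
$$W_{n+1}-W_n\le-a_n\big(c_0\xi_{n+1}+\ell_{n+1}\big). \tag{3.2}$$

By (2.2), (2.3) and $a_n\to0$, there are $c_1,c_2>0$ such that, for large $n$,
$$c_1\xi_n\le W_n-\beta\ell_n\le c_2\xi_n. \tag{3.3}$$
Fix $\theta>0$ with $\theta\beta\le1$ and $\theta c_2\le c_0/2$, and let $0<\varepsilon\le c_0/2$. By Lemma 2.2, $\ell_n\ge-\varepsilon(1+\xi_n)$ for large $n$. Consequently
$$c_0\xi_n+\ell_n-\theta W_n\ge\tfrac12c_0\xi_n+(1-\theta\beta)\ell_n\ge-\varepsilon .$$
Thus (3.2) gives $(1+\theta a_n)W_{n+1}\le W_n+\varepsilon a_n$ for large $n$. Since $\varepsilon$ is arbitrary, Lemma 1.1 shows that $\limsup W_n\le0$.

Finally, (3.3) gives $(c_1-\beta\varepsilon)\xi_n\le W_n+\beta\varepsilon$ for large $n$. Letting $n\to\infty$ and then $\varepsilon\to0$, we obtain $\xi_n\to0$. This proves both assertions. ∎

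The weights $(n+2)^{-r}$ with $0<r<1$, and the weights $\log(n+2)/(n+2)$, have $L=0$. They therefore work for every number of blocks. For SEP itself we obtain the following.

**Corollary 3.3** *Suppose that SEP is consistent, and let $\gamma_1,\gamma_2>0$ satisfy $\gamma_1\|A\|^2<2$ and $\gamma_2\|B\|^2<2$. Let $\varepsilon_n>0$ with $\varepsilon_n\to0$ and $\sum\varepsilon_n=\infty$. Then, from any starting point,*
$$x_{n+1}=P_C\Big[\frac{x_n-\gamma_1A^*(Ax_n-By_n)}{1+\gamma_1\varepsilon_n}\Big],\qquad y_{n+1}=P_Q\Big[\frac{y_n+\gamma_2B^*(Ax_{n+1}-By_n)}{1+\gamma_2\varepsilon_n}\Big]$$
*converges strongly to the minimum-norm solution of SEP.*

*Proof* Apply Theorem 3.2(a) with $A_1=A$, $A_2=-B$ and $a_n=\varepsilon_n\min\{\gamma_1,\gamma_2\}$. ∎

**Remark 3.4** The step bound in Theorem 3.2(a) cannot be relaxed to $\gamma_1\|A\|^2\le2$. On the real line take $C=\mathbb R$, $Q=\{2\}$, $A=1$, $B=1/2$, $\gamma_1=\gamma_2=2$ and $y_0=2$. Then $t_n=(-1)^n(x_n-1)$ satisfies
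$$t_{n+1}=(1-\alpha_n)t_n+(-1)^n\alpha_n.$$
If (i) and (ii) hold and the weights with odd index are summable, then $t_n\to1$. So $(x_n)$ diverges.

## 4 Divergence for three or more blocks

In this section $m\ge3$, so $\kappa>0$. We prescribe an orbit and take the sets $C_j$ to be closed convex hulls of its points. Building a convex set from a curve follows Hundal [17], and checking prescribed projections by pairwise inequalities is the convex interpolation principle of [18]. Our curve rotates in logarithmic time, in the direction in which the skew matrix $J$ of Lemma 1.2 pushes it outwards. The letter $i$ denotes the imaginary unit.

Fix $c\ge0$ and $0\le\delta<1/2$, and put $p=1/2-\delta$. Let $\nu$ be an absolutely continuous probability measure on $\mathbb R$ with finite moments of all orders. With $z=z(\omega)=\delta+i\omega$, define
$$q(\omega)=-(\sigma+i\kappa)z-c,\qquad g(\tau)=e^{\delta\tau}\operatorname{Re}\int\overline{q(\omega)}\,e^{i\omega\tau}\,d\nu(\omega),$$
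$$b=\frac1p\Big(\sigma\int|z|^2d\nu+c\delta\Big)>0,\qquad\Phi(\tau)=g(0)-g(\tau)+b\,(e^{-p\tau}-1).$$
Since $g'(0)=-pb$, we have $\Phi(0)=\Phi'(0)=0$. We shall require
$$g(0)>b,\qquad\Phi''(0)>0,\qquad\Phi(\tau)>0\quad\text{for all }\tau\ne0. \tag{4.1}$$

**Lemma 4.1** *Assume (4.1). If $\delta>0$, assume also that $\nu$ is an exponential distribution on $(0,\infty)$. Then for every sufficiently large $n_0$ there are a consistent problem (1.2), with $\gamma_j=1$ and $\|A_j\|^2=\rho$, and a starting point with the following properties.*

*(a) For $\alpha_n=c/(n+n_0)$ we have $\|w_n\|\asymp n^\delta$ and $\|Gw_n\|\asymp n^{\delta-1/2}$.*

*(b) If $\delta=0$, all weights with $0\le\alpha_n\le c/(n+n_0)$ produce this same orbit, and it has no strongly convergent subsequence.*

*Proof* **Step 1: the problem.** Regard $\mathcal H=L^2(\nu;\mathbb C)$ as a real Hilbert space, and let $\zeta=e^{-2\pi i/m}$. Put $H_j=\mathcal H\times\mathbb R^2$, $K=\mathcal H\times\mathbb R^m$ and
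$$A_j(x,t,y)=\sqrt\rho\,(\zeta^jx,\ t\,\mathbf e_j),$$
where $\mathbf e_1,\dots,\mathbf e_m$ is the standard basis of $\mathbb R^m$. For large $s$ define $Z_j(s)=(X(s),T_j(s),Y_j(s))$ by
$$X(s)(\omega)=s^{\delta+i\omega},\qquad T_j(s)=\sqrt{b/\rho}\;s^{-p}\Big(1+\frac{h_j}s\Big),\qquad Y_j(s)=\sqrt{1-T_j(s)^2}.$$
The constants $h_j$ will be chosen in Step 2, independently of $n_0$.

Let $s_0=n_0-c$, $s_{n,j}=s_0+n-1+j/m$ and $Z_*=(0,0,1)$. Define
$$C_j=\overline{\operatorname{conv}}\big(\{Z_j(s_{n,j}):n\ge0\}\cup\{Z_*\}\big).$$
The point $(Z_*,\dots,Z_*)$ solves (1.2). We claim that $w_n=(Z_j(s_{n,j}))_{j}$ is an orbit of Algorithm 3.1 for $\alpha_n=c/(n+n_0)$.

Consider the update of block $j$ in the sweep from $w_n$ to $w_{n+1}$, assuming that the earlier updates are as claimed. Put $s=s_{n+1,j}$. Then $a_n=c/(s-j/m)$ and
$$A_j^*r_j=\rho\Big(\sum_{d=1}^m\zeta^{-d}X(s-d/m),\ T_j(s-1),\ 0\Big).$$
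Let $v(s)=Z_j(s-1)-A_j^*r_j-(1+a_n)Z_j(s)$. This vector depends only on $s$ and $j$. By the characterization of the projection, it suffices to prove
$$\langle v(s),Z_j(s)-Z\rangle\ge0\qquad\text{for }Z=Z_*\text{ and for all }Z=Z_j(s_{n',j}). \tag{4.2}$$

**Step 2: expansions.** The first component of $v(s)$ is $s^{-1}q_sX(s)$, where
$$q_s(\omega)=s\Big[\Big(1-\frac1s\Big)^z-1-\rho\sum_{d=1}^m\zeta^{-d}\Big(1-\frac d{ms}\Big)^z-\frac c{s-j/m}\Big].$$
We have $\sum_d\zeta^{-d}=0$, and (1.4) gives $\frac1m\sum_dd\,\zeta^{-d}=\frac12-\frac i2\cot\frac\pi m$. Taylor's formula therefore yields
$$q_s=q+\frac{q^{(1)}}s+O\Big(\frac{(1+|\omega|)^3}{s^2}\Big),\qquad\partial_\omega(q_s-q)=O\Big(\frac{1+|\omega|}s\Big), \tag{4.3}$$
where $q^{(1)}$ is a polynomial in $\omega$ that does not involve $h_j$. Define $g_s$ as $g$, with $q_s$ in place of $q$.

The second component of $v(s)$ is $(1-\rho)T_j(s-1)-(1+a_n)T_j(s)$. We write it as $-b_s\sqrt{\rho/b}\,s^{-p}$, where
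$$b_s=b\Big(1+\frac{h_j}s+\frac{c-(1-\rho)p}{\rho s}+O(s^{-2})\Big).$$
The third component is $v_3(s)=-c/s+O(s^{-1-2p})$.

Put $\Phi_s(\tau)=s^{2p}\langle v(s),Z_j(s)-Z_j(se^\tau)\rangle$. Then
$$\Phi_s(\tau)=g_s(0)-g_s(\tau)+b_s\Big[e^{-p\tau}\Big(1+\frac{h_j}{se^\tau}\Big)-1-\frac{h_j}s\Big]+R_s(\tau), \tag{4.4}$$
where $R_s(\tau)=s^{2p}v_3(s)\big(Y_j(s)-Y_j(se^\tau)\big)$. The formula for $Y_j$ shows that:

- $R_s(\tau)=O(1/s_0)$ uniformly for $s\ge s_0$ and $se^\tau\ge s_0-1$;
- $R_s\to0$ in $C^2$ on compact intervals as $s\to\infty$;
- $R_s'(0)=cpb/(\rho s)+o(1/s)$.

By (4.3) and (4.4), $\Phi_s\to\Phi$ in $C^2$ on compact intervals. Moreover,
$$\Phi_s'(0)=-g_s'(0)-b_s\Big(p+\frac{(p+1)h_j}s\Big)+R_s'(0)=\frac{k_j-(2p+1)bh_j}s+o(1/s),$$
where the constant $k_j$ does not depend on $h_j$. We choose $h_j=k_j/((2p+1)b)$, so that
$$\Phi_s'(0)=o(1/s). \tag{4.5}$$

**Step 3: proof of (4.2).** Let $\varepsilon_0=g(0)-b>0$. First,
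$$s^{2p}\langle v(s),Z_j(s)-Z_*\rangle=g_s(0)-b_s(1+h_j/s)+O(1/s)\to\varepsilon_0 .$$
This settles the case $Z=Z_*$ for large $s_0$.

The case $Z=Z_j(s)$ is trivial. Every other point in (4.2) is $Z_j(se^\tau)$, where $se^\tau\ge s_0-1$ and $se^\tau-s$ is a nonzero integer. In particular $|\tau|\ge1/(2s)$. We distinguish three ranges, choosing first $\tau_0$ and then $s_0$ large.

*Range $\tau\le-\tau_0$.* The functions $g_s$ are uniformly bounded on $(-\infty,0]$. For large $s_0$ we have $b_s\ge b/2$ and $|R_s|\le1$, and the square bracket in (4.4) is at least $\frac12e^{p\tau_0}-2$. Hence $\Phi_s(\tau)>0$ if $\tau_0$ is large.

*Range $\tau\ge\tau_0$.* We first show that $g_s(\tau)\le\varepsilon_0/2$ if $\tau_0$ and $s_0$ are large. If $\delta=0$, this follows from the Riemann–Lebesgue lemma and $\sup_\tau|g_s-g|=O(1/s)$.

If $\delta>0$, let $\lambda$ be the mean of the exponential distribution $\nu$. Integrate by parts twice in the integral containing $q$, and once in the integral containing $q_s-q$, using (4.3). This gives
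$$e^{-\delta\tau}g_s(\tau)=-\frac{\kappa\delta}{\lambda\tau}+O(\tau^{-2})+O\Big(\frac1{s\tau}\Big),$$
which is negative for large $\tau$ and $s$.

In both cases (4.4) gives $\Phi_s(\tau)\ge\varepsilon_0/2-O(1/s_0)>0$.

*Range $1/(2s)\le|\tau|\le\tau_0$.* By (4.1), there is $\varepsilon_1>0$ with $\Phi(\tau)\ge\varepsilon_1\tau^2$ on $[-\tau_0,\tau_0]$. Taylor's formula for $\Phi_s-\Phi$ gives
$$\Phi_s(\tau)\ge\Big(\varepsilon_1-2s|\Phi_s'(0)|-\tfrac12\sup_{[-\tau_0,\tau_0]}|\Phi_s''-\Phi''|\Big)\tau^2 .$$
By (4.5), this is positive for large $s_0$. Thus (4.2) holds, and the claim follows by induction over the updates.

**Step 4: properties of the orbit.** We have $\|Z_j(s)\|^2=s^{2\delta}+1$. The $\mathcal H$-component of $Gw_n$ is $O(n^{\delta-1})$, because $\sum_j\zeta^j=0$. Its $\mathbb R^m$-component has squared norm asymptotic to $mb\,n^{-2p}$. This proves (a).

Let $\delta=0$. Then $C_j$ lies in the ball of radius $\sqrt2$ about the origin, and $\|Z_j(s)\|=\sqrt2$. So $\langle Z_j(s),Z_j(s)-Z\rangle\ge0$ for all $Z\in C_j$. Decreasing $a_n$ adds a nonnegative multiple of $Z_j(s)$ to $v(s)$, which preserves (4.2). Finally, $\|X(s)\|=1$, while $X(s)\to0$ weakly by the Riemann–Lebesgue lemma. This proves (b). ∎

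It remains to find measures that satisfy (4.1).

**Lemma 4.2** *If $c+\sigma\delta<2\Theta p^2$, then (4.1) holds for the exponential distribution with mean $\lambda=\kappa p/(4\sigma)$.*

*Proof* Put
$$c_*=2\Theta p^2=4\sigma\lambda^2=p\kappa\lambda,\qquad\vartheta=\frac{c+\sigma\delta}{c_*}\in[0,1),\qquad y=\frac1{1+\lambda^2\tau^2}.$$
We have $\bar q=\kappa\omega-\vartheta c_*+i(\sigma\omega+\kappa\delta)$, and
$$\int e^{i\omega\tau}d\nu=\frac1{1-i\lambda\tau},\qquad\int\omega e^{i\omega\tau}d\nu=\frac\lambda{(1-i\lambda\tau)^2},\qquad\int\omega^2d\nu=2\lambda^2.$$
It follows that
$$\frac p{c_*}e^{-\delta\tau}g(\tau)=\Big(2-\frac{p\tau}2\Big)y^2-(1+p\vartheta+\delta\tau)y,\qquad\frac p{c_*}b=\frac12+\delta\vartheta .$$
In particular $\frac p{c_*}(g(0)-b)=\frac{1-\vartheta}2>0$. Also,
$$\frac p{c_*}e^{-\delta\tau}\Phi(\tau)=\varphi(\tau)+(1+p\vartheta+\delta\tau)\,y+\Big(\frac{p\tau}2-2\Big)y^2, \tag{4.6}$$
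where
$$\varphi(\tau)=\tfrac{1-\vartheta}2e^{-\delta\tau}+\big(\tfrac12+\delta\vartheta\big)e^{-\tau/2}.$$
The function $\varphi$ is positive and convex, with $\varphi(0)=1-p\vartheta$ and $\varphi'(0)=-(\delta+p/2)$.

If $\tau>4/p$, all terms on the right of (4.6) are positive. If $\tau\le4/p$, regard the right side as a concave function of a free variable $y\in[0,1]$. Its value at $y=0$ is $\varphi(\tau)$, and its value at $y=1$ is $\varphi(\tau)-\varphi(0)-\varphi'(0)\tau\ge0$. Hence it is at least
$$(1-y)\varphi(\tau)=\frac{\lambda^2\tau^2}{1+\lambda^2\tau^2}\,\varphi(\tau).$$
This gives the other two conditions in (4.1). ∎

**Lemma 4.3** *For each $\vartheta_0\in(0,1)$ there is $k_0=k_0(\vartheta_0)$ with the following property. If $\kappa/\sigma\ge k_0$, $\delta=0$ and $c=\vartheta_0\Theta$, then (4.1) holds for a suitable uniform distribution.*

*Proof* Let $\Omega$ be uniformly distributed on $[1-\eta,1+\eta]$, and put $m_2=\mathbb E\,\Omega^2=1+\eta^2/3$. Fix $\eta\in(0,1/2)$ so small that $\vartheta=\vartheta_0m_2<1$. Let $\nu$ be the law of $\lambda\Omega$, where $\lambda=\kappa/(4\sigma m_2)$. Then
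$$b=\Theta/m_2,\qquad\kappa\lambda=2b,\qquad c=\vartheta b,\qquad g(0)=(2-\vartheta)b>b.$$
With $u=\lambda\tau$ and $\Psi(u)=\mathbb E[(2\Omega-\vartheta)(1-\cos\Omega u)]$, we have
$$\frac{\Phi(\tau)}b=\Psi(u)+\frac{\mathbb E[\Omega\sin\Omega u]}{2\lambda m_2}+e^{-\tau/2}-1 .$$

The function $\Psi$ is positive for $u\ne0$, satisfies $\Psi''(0)>0$, and tends to $2-\vartheta$ as $|u|\to\infty$. So there are $U,\varepsilon>0$, depending only on $\vartheta_0$, such that $\Psi(u)\ge1+\varepsilon$ for $|u|\ge U$ and $\Psi(u)\ge\varepsilon u^2$ for $|u|\le U$.

For $|u|\ge U$ we obtain $\Phi/b\ge\varepsilon-1/(2\lambda)$. For $|u|\le U$ we use
$$e^{-\tau/2}-1\ge-\frac u{2\lambda},\qquad\big|\mathbb E[\Omega\sin\Omega u]-m_2u\big|\le|u|^3,$$
and obtain $\Phi/b\ge(\varepsilon-U/(2\lambda))u^2$. Thus (4.1) holds once $\lambda$, or equivalently $\kappa/\sigma$, is large enough. ∎

**Theorem 4.4** *Let $m\ge3$ and $0<\rho<2$. In each case below, for every sufficiently large $n_0$, there are a consistent problem (1.2) in separable Hilbert spaces, with $\gamma_j=1$ and $\|A_j\|^2=\rho$, and a starting point for which Algorithm 3.1 behaves as stated.*

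*(a) Let $c\ge0$ and $0<\delta<1/2$ satisfy $c+\sigma\delta<\frac\Theta2(1-2\delta)^2$. Then for $\alpha_n=c/(n+n_0)$,*
$$\|w_n\|\asymp n^\delta,\qquad\|Gw_n\|\asymp n^{\delta-1/2}.$$
*Such a $\delta$ exists whenever $0\le c<\Theta/2$.*

*(b) Let $0\le c<\Theta/2$. Then for all weights with $0\le\alpha_n\le c/(n+n_0)$, the sequence $(w_n)$ has no strongly convergent subsequence.*

*(c) The conclusion of (b) also holds for $c=\vartheta_0\Theta$ with $0<\vartheta_0<1$, provided that $\rho\cot(\pi/m)/(2-\rho)\ge k_0(\vartheta_0)$.*

*Proof* Since $2\Theta p^2=\frac\Theta2(1-2\delta)^2$, parts (a) and (b) follow from Lemmas 4.1 and 4.2. Since $\kappa/\sigma=\rho\cot(\pi/m)/(2-\rho)$, part (c) follows from Lemmas 4.1 and 4.3. ∎

For $c>0$ the weights $c/(n+n_0)$ satisfy (i), (ii) and both alternatives in (iii). Hence the conditions of [4] guarantee strong convergence of the $m$-block iteration if and only if $m\le2$, however small $\rho$ is.

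## 5 Other consequences

In this section we combine the preceding results. For $m\ge3$, let $c_m(\rho)$ be the infimum of the numbers $c'\ge0$ with the following property: for all $c>c'$ and $n_0>c$, Algorithm 3.1 with $\alpha_n=c/(n+n_0)$ converges strongly for every consistent $m$-block problem, every starting point and all steps with $\gamma_j\|A_j\|^2\le\rho$.

**Corollary 5.1** *For $m\ge3$ and $0<\rho<2$ we have $\Theta/2\le c_m(\rho)\le\Theta$. Moreover, $c_m(\rho)/\Theta\to1$ as $\rho\cot(\pi/m)/(2-\rho)\to\infty$. In particular, for fixed $\rho$,*
$$c_m(\rho)\sim\frac{\rho^2m^2}{16\pi^2(2-\rho)}\qquad(m\to\infty).$$

*Proof* These weights have $L=1/c$. Apply Theorem 3.2(b) and Theorem 4.4(b), (c). ∎

The same estimates apply to the algorithm without damping.

**Corollary 5.2** *Take $\alpha_n=0$ in Algorithm 3.1.*

*(a) If $m\le2$, $\Gamma\ne\emptyset$ and $\gamma_j\|A_j\|^2<2$ for all $j$, then $w_n$ converges weakly to a solution.*

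*(b) For every $m\ge3$ and $0<\rho<2$ there are a consistent problem with $\gamma_j\|A_j\|^2=\rho$ and a starting point such that $\|w_n\|\to\infty$. If $\rho=1$ and $m\ge10$, one can also arrange that*
$$f(w_n)\asymp n^{-2\sqrt2\,\tan(\pi/m)}.$$

*Proof* (a) Take $\beta$ as in the proof of Theorem 3.2(a). The quadratic form $W=\mathcal E+\beta f$ is the square of an equivalent Hilbert norm. Proposition 2.3 with $a=0$ gives
$$W(w_{n+1}-z)+f(w_{n+1})\le W(w_n-z)\qquad(z\in\Gamma,\ n\ge1).$$
So $(w_n)$ is Fejér monotone in that norm and $f(w_n)\to0$. All weak cluster points lie in $\Gamma$, and Opial's lemma [19] gives weak convergence.

(b) Apply Theorem 4.4(a) with $c=0$. For $\rho=1$ and $m\ge10$, take $p=\sqrt2\tan(\pi/m)<1/2$ and $\delta=1/2-p$. Then $\sigma\delta<1/4=2\Theta p^2$. ∎

Thus the $O(1/n)$ rate of the cyclic block gradient projection method, proved in [11] under a bounded level set assumption, fails in Hilbert space if one assumes only that a solution exists.

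**Remark 5.3** For fixed $m\ge3$ and $\rho$, we have determined $c_m(\rho)$ only within a factor $2$. The examples of Section 4 are infinite-dimensional, and we do not know whether (i) and (ii) suffice for $m\ge3$ in finite dimensions.
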